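Claude

*Autonomous unpublished manuscript*

UDC 519.85
MSC 65C40, 65F10, 68Q17, 90C25

# THE OPTIMAL DIMENSION-FREE RATE FOR THE PAGERANK RESIDUAL

**Abstract.** We study the minimization of $\|Ax-x\|_\infty$ over the probability simplex, where the $N\times N$ column-stochastic matrix $A$ is available only through exact products with $A$ and its transpose. A simple deterministic algorithm attains the residual $O(n^{-2})$ with $n$ products with $A$, uniformly in $N$. In sufficiently high dimension this order is optimal, even for randomized methods that use the transpose. In the $\ell_p$-norm the optimal dimension-free order is $n^{-2+1/p}$. If a logarithm of the dimension is allowed, a deterministic method that uses both products attains $O_\delta(n^{-3+\delta}\ln N)$ in the maximum norm for every $\delta>0$. All bounds count matrix-vector products only.

**Keywords:** PageRank, Stochastic matrix, Mirror-Prox Algorithm, Oracle complexity, Lower bound.

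## 1. Introduction

Many ranking and equilibrium problems reduce to finding a stationary distribution of a Markov chain. Denisov, Dudar, Semenov and Vedel [1] tested their mirror-prox algorithm on the problem

$$\|Ax-x\|_\infty\to\min_{x\in S_N},\tag{1}$$

where $A$ is column-stochastic and $S_N$ is the probability simplex. They treat (1) as a matrix game, so each iteration multiplies by $A$ and by its transpose $A^*$. This raises a question. *How small can the residual be made with $n$ such products, if one uses the fact that $A$ is stochastic?*

Mirror-prox with averaging gives $O(n^{-1}\ln N)$ [2]. Averaged and regularized power methods give $O(n^{-1})$ in the $\ell_1$-norm, without dependence on $N$ [3, 4]. Methods for (1) that read individual entries of $A$ are studied in [5].

Recently Karmarkar, O'Carroll and Sidford [6] solved general matrix games at the rate $n^{-3/2}$, up to logarithms of $n$ and $N$. This exponent is optimal for deterministic methods for games [7]; see [8] for randomized lower bounds. To our knowledge it is the best earlier bound for (1) that holds for all $A$ and depends on $N$ at most polylogarithmically.

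The near-quadratic rate of [9] involves a Euclidean Lipschitz constant, which here can be of order $\sqrt N$. The randomized recovery of preconditioners in [10] concerns symmetric matrices. The lower bounds of [11] concern general linear systems.

We determine the optimal dimension-free rate in every $\ell_p$-norm. For problem (1) the results are as follows.

- The residual $50n^{-2}$ is attained deterministically for all $A$ and $N$, without $A^*$ (Theorem 1).
- For every $\delta>0$, the residual $C_\delta n^{-3+\delta}\ln N$ is attained deterministically with $A$ and $A^*$ (Theorem 2).
- No deterministic method guarantees a residual below $\frac1{32}(n+1)^{-2}$ if $N\ge(12n+12)^{4n+4}$ (Theorem 3). For sufficiently large $N$ the same lower bound holds for randomized methods, with probability at least $4/5$ (Theorem 4).

The proofs use several known ideas. The algorithm eliminates states as in stochastic complementation [12]. Theorem 2 uses the subspaces of Kashin, Garnaev and Gluskin [13, 14], the null space argument of compressed sensing [15], divisible sandpiles [16], growing active sets [17], and Krylov methods with few outlying eigenvalues [18]. Bounding the Frobenius norm of the unknown part of a matrix is also central to [6]. The lower bounds use a resisting oracle [19] and round elimination for pointer chasing [20].

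Sect. 2 describes the model and Sect. 3 presents the algorithm. The upper bounds are proved in Sect. 4 and the lower bounds in Sect. 5. Sect. 6 states what remains open.

## 2. Preliminaries

Let $N\ge2$, $[N]=\{1,\dots,N\}$ and $S_N=\{x\in\mathbb R^N:x\ge0,\ \sum_ix_i=1\}$. We write $e_i$ for the basis vectors, $\mathbf 1$ for the vector of ones and $v(G)=\sum_{i\in G}v_i$. Restrictions to an index set $H$ are denoted by $v_H$ and $A_{HH}$, and vectors on $H$ are extended by zero. Inequalities, minima and the parts $v_\pm$ are coordinatewise, with a scalar standing for a constant vector.

For $p\in[1,\infty]$ put $\beta=1-1/p$, so that

$$\|v\|_p\le\|v\|_1^{1/p}\|v\|_\infty^{\beta}.\tag{2}$$

A *method* knows $n$ and $N$, makes at most $n$ adaptive calls, and returns $x\in S_N$. A call gives $Av$ or $A^*v$ for a chosen $v\in\mathbb R^N$. Arithmetic is exact and all other computation is free. The rules of a randomized method are measurable. We denote by $\Delta_p(n,N)$ the infimum, over deterministic methods, of the supremum of $\|Ax-x\|_p$ over column-stochastic $A$.

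We will use the following theorem [13, 14]. There is an absolute constant $C_0$ such that for all $N\ge2$ and $s\ge1$ some matrix $\Phi$ with $N$ columns and at most $C_0s\ln N$ rows satisfies

$$\Phi h=0\ \Longrightarrow\ \|h\|_2\le\|h\|_1/\sqrt s.\tag{3}$$

**Remark 1.** Averaging alone cannot improve the order $1/n$. Let $n\ge2$, and let state 1 move to an absorbing state 2 with probability $1/n$ and stay otherwise. Every convex combination of $e_1,Ae_1,\dots,A^ne_1$ has residual at least $1/(4n)$.

## 3. The Algorithm

We run the power method and eliminate a state as soon as a unit of mass has passed through it.

**Algorithm 1. Power Method with Elimination**

---

Choose $\mu_0\in S_N$ and an integer $T\ge1$. For $t=0,\dots,2T-2$ do the following.

1. Put $H=\{i:(\mu_0+\dots+\mu_t)_i\ge1\}$. Request $A\mu_t$ and those columns $Ae_i$, $i\in H$, that are not yet known.
2. If $A_{HH}$ has spectral radius 1, return a Perron vector of $A_{HH}$ normalized to lie in $S_N$.
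3. Otherwise put
$$w_t=(I-A_{HH})^{-1}(A\mu_t)_H,\qquad \mu_{t+1}=A\mu_t+(A-I)w_t,$$
where $w_t=0$ if $H$ is empty.

Return $x=y/\|y\|_1$, where
$$y=\sum_{t=0}^{2T-2}\min\{t+1,\,2T-1-t\}\,(\mu_t+w_t).$$

---

**Remark 2.** The product $Aw_t$ uses only stored columns. If the inverse is updated by bordering, the work beyond the calls is $O(T^2N)$ arithmetic operations.

## 4. Main Results

**Theorem 1.** *Algorithm 1 makes at most $4T-2$ products with $A$, and its output satisfies $\|Ax-x\|_p\le2T^{-2+1/p}$ for all $p\in[1,\infty]$. In particular, $\Delta_p(n,N)\le50\,n^{-2+1/p}$.*

*Proof.* If the algorithm stops in step 2, then $Ax\ge x$. Both vectors have sum 1, so $Ax=x$.

In step 3 we have $w_t\ge0$. The vector $\mu_{t+1}$ vanishes on $H$, is nonnegative outside $H$ and has sum 1. Hence $\mu_t\in S_N$ for all $t$, and $|H|\le2T-1$. This gives the number of calls.

Once a state enters $H$, all later vectors $\mu_t$ vanish at it. Therefore $\sum_{t=0}^{2T-1}\mu_t\le2$ coordinatewise. Since $(A-I)(\mu_t+w_t)=\mu_{t+1}-\mu_t$, summation by parts gives

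$$(A-I)y=\sum_{t=T}^{2T-1}\mu_t-\sum_{t=0}^{T-1}\mu_t.$$

This vector has maximum norm at most 2 and $\ell_1$-norm at most $2T$. The weights in $y$ sum to $T^2$, so $\|y\|_1\ge T^2$, and (2) gives the estimate. For $n\ge2$ take $T=\lfloor(n+2)/4\rfloor\ge n/5$. The case $n=1$ is trivial. □

This proof spreads a residual of mass $O(1/n)$ over about $n$ states. We now spread it over almost $n^2/\ln N$ states. For the rest of this section let $n\ge2$ and

$$\alpha=n^{-3},\qquad Q=(1-\alpha)A,\qquad M=I-Q.$$

The coordinate sum of $Mz$ is $\alpha$ times that of $z$. Every $M_{HH}^{-1}$ is nonnegative and has $\ell_1$ operator norm at most $1/\alpha$.

**Lemma 1.** *For an integer $k\ge1$, at most $64C_0k\ln N$ products with $A^*$ suffice to find a matrix $K\ge0$ with column sums $1-\tau_j$, $\tau_j\ge\alpha$, such that $E=Q-K$ satisfies*

$$\|Ez\|_2\le\|z\|_\tau/\sqrt k\quad\text{for all } z,\qquad\text{where }\ \|z\|_\tau=\sum_j\tau_j|z_j|.\tag{4}$$

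*Proof.* Take $s=64k$ in (3) and compute $\Phi Q$. For the column $a=Qe_j$ choose any $\tilde a\ge0$ with sum $1-\alpha$ and $\Phi\tilde a=\Phi a$. Let $\lambda$ be the $4k$-th largest entry of $\tilde a$, and let $\sigma$ be its mass outside the $4k$ largest entries. If $N<4k$, put $\lambda=\sigma=0$.

The vector $h=a-\tilde a$ has sum zero and $h_-\le\tilde a$. Hence

$$8\sqrt k\,\|h\|_2\le\|h\|_1=2\|h_-\|_1\le4\sqrt k\,\|h\|_2+2\sigma,$$

so $\|h\|_2\le\sigma/(2\sqrt k)$. For $d=\min\{\tilde a,\lambda\}$ we have $\|d\|_1=4k\lambda+\sigma$ and $\|d\|_2^2\le\lambda\|d\|_1\le\|d\|_1^2/(4k)$.

Put $Ke_j=\tilde a-d$. Then $\tau_j=\alpha+\|d\|_1$ and $\|Ee_j\|_2=\|h+d\|_2\le\tau_j/\sqrt k$. □

In the next three lemmas $K$ is already known.

**Lemma 2.** *Let $|H|\le n^2$, $b\in\mathbb R^H$, $b\ge0$ and $\|b\|_1\le1$. With $O((1+|H|/k)\ln n)$ calls one can find $s\in\mathbb R^H$ such that $s\ge0$ and $b-n^{-3}\le M_{HH}s\le b$.*

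*Proof.* Put $U=E_{HH}(I-K_{HH})^{-1}$, so that $M_{HH}=(I-U)(I-K_{HH})$. Each column $z$ of $(I-K_{HH})^{-1}$ is nonnegative and satisfies $\|z\|_\tau\le\mathbf 1^*(I-K_{HH})z=1$. By (4), $\|U\|_F^2\le|H|/k$. Thus at most $4|H|/k$ singular values of $U$ exceed $1/2$.

By Weyl's inequalities, $B=(I-U)(I-U)^*$ has $q\le8|H|/k$ eigenvalues $\lambda_1,\dots,\lambda_q$ outside $[1/4,9/4]$. They are at least $1/(4n^8)$, because $\|(I-U)^{-1}\|_2\le2\sqrt{|H|}/\alpha$. The polynomial

$$\phi(t)=(1-4t/5)^r\prod_{i=1}^q(1-t/\lambda_i)$$

satisfies $\phi(0)=1$ and $\|\phi(B)\|_2\le(4/5)^r(9n^8)^q$.

Let $\xi=n^{-8}/4$ and $c=b-\xi$. Minimizing $\|c-By\|_2$ over the Krylov space of $B$ and $c$ of order $O((1+|H|/k)\ln n)$ therefore gives a value at most $\xi$. For $\hat s=(I-K_{HH})^{-1}(I-U)^*y$ we obtain

$$b-2\xi\le M_{HH}\hat s\le b.$$

In particular $\|\hat s_-\|_1\le2\xi|H|/\alpha\le2\xi n^5$.

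Take $s=\hat s_+$. The upper bound persists, since $b\ge0$ and the off-diagonal entries of $M$ are nonpositive. Also $M_{HH}s\ge b-2\xi-2\xi n^5\ge b-n^{-3}$. □

For $1\le m\le n^2$ consider the task $\mathsf S(m,\gamma)$: given $\mu\in S_N$, compute $z\ge0$ and $\nu=\mu-Mz$ such that

$$\nu_i\ge1/m\ \text{ whenever } z_i>0,\qquad\|(\nu-2/m)_+\|_1\le\gamma.\tag{5}$$

The first condition alone implies

$$\nu\ge0,\qquad\|\nu\|_1+\alpha\|z\|_1=1.\tag{6}$$

**Lemma 3.** *If $m=k/64\in[1,n^2]$, then $\mathsf S(m,0)$ can be solved with $O(\ln n)$ calls.*

*Proof.* Put $z_0=0$ and $c_t=\mu-\frac3{2m}+Ez_t$. Let $z_{t+1}$ be the fixed point of the $\ell_1$-contraction $z\mapsto(Kz+c_t)_+$. Each step needs one call.

Suppose that $\|z_t\|_\tau\le2$. Let $G$ be the support of $z_{t+1}$ and $u=|G|/m$. Summing the fixed point equation over $G$ and using (4), we get

$$\|z_{t+1}\|_\tau\le c_t(G)\le1-\tfrac32u+\tfrac14\sqrt u\le2-u.$$

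By induction, every $z_t$ satisfies $\|z_t\|_\tau\le2$ and has at most $2m$ nonzero entries.

Next, $|z_{t+2}-z_{t+1}|\le K|z_{t+2}-z_{t+1}|+|c_{t+1}-c_t|$. Summation over the union of the two supports gives

$$\|z_{t+2}-z_{t+1}\|_\tau\le\sqrt{4m/k}\,\|z_{t+1}-z_t\|_\tau=\tfrac14\|z_{t+1}-z_t\|_\tau.$$

Finally,

$$\mu-Mz_{t+1}=\tfrac3{2m}+(c_t+Kz_{t+1}-z_{t+1})+E(z_{t+1}-z_t).$$

The second term is nonpositive and vanishes on the support of $z_{t+1}$. After $O(\ln n)$ steps the third has maximum norm at most $1/(2m)$, and (5) follows. □

The next lemma is the key step. Each of its rounds either reaches many new states or doubles $z$ on many states.

**Lemma 4.** *Let $0<\gamma\le1$, $L\ge1/\gamma$ and $Lm\le n^2$. If $\mathsf S(m,\gamma)$ can be solved with $q$ calls, then $\mathsf S(Lm,4\gamma)$ can be solved with*

$$O\Big(L\gamma^{-1}\ln n\,\big(q+(1+Lm/k)\ln n\big)\Big)\ \text{ calls.}$$

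*Proof.* Put $\theta=1/(Lm)$, $z_0=0$ and $H_0=\emptyset$. We construct $z_t\ge0$, supported in a set $H_t$, such that $\nu_t=\mu-Mz_t$ lies in $[\theta,2\theta]$ on $H_t$.

At step $t$ let $f=(\nu_t-2\theta)_+$, and let $F_t$ be its support. If $\|f\|_1\le4\gamma$, return $z_t$. Otherwise solve $\mathsf S(m,\gamma)$ for $f/\|f\|_1$ and rescale. This gives $w\ge0$ and $g=f-Mw\ge0$. Since $1/L\le\|f\|_1\le1$, we have $g\ge\theta$ on the support of $w$, and

$$g(G)\le\gamma+2|G|/m\quad\text{for every set } G.\tag{7}$$

Put

$$y=z_t+w,\qquad\nu'=\mu-My=\min\{\nu_t,2\theta\}+g,\qquad H_{t+1}=\{i:\nu'_i\ge\theta\}.$$

The set $H_{t+1}$ contains $H_t$, $F_t$ and the support of $y$. By (6), $|H_{t+1}|\le Lm$. Apply Lemma 2 on $H_{t+1}$ with $b=\nu'-\theta$ and put $z_{t+1}=y+s$. Then $\theta\le\nu_{t+1}\le2\theta$ on $H_{t+1}$, as required.

It remains to count the steps. Since $F_t\subseteq H_{t+1}\setminus H_t$, we have $\sum|F_t|\le Lm$, where the sum is over the steps that do not return. Let

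$$v=z_{t+1}-2y-\gamma\theta\mathbf 1_{H_{t+1}},\qquad D_t=\{i:v_i>0\}\subseteq H_{t+1}.$$

The vectors $z_t$ increase and are bounded by $1/\alpha$, and $z_t+\gamma\theta$ at least doubles on $D_t$. Hence $\sum|D_t|=O(Lm\ln n)$.

Put $G=D_t\cup F_{t+1}$. As $v=0$ on $F_{t+1}$, we have $(Mv)(G)\ge\|v_+\|_1-\|Qv_+\|_1\ge0$. On the other hand,

$$Mv\le2\nu'-\nu_{t+1}+\gamma\theta Q\mathbf 1_{H_{t+1}}.$$

Together with (7), this yields

$$\nu_{t+1}(G)\le2\nu'(G)+\gamma\le3\gamma+8|G|/m.$$

If step $t+1$ does not return, the left side exceeds $4\gamma$, and so $|D_t|+|F_{t+1}|>\gamma m/8$. Thus there are $O(L\gamma^{-1}\ln n)$ steps. □

**Theorem 2.** *For every $\delta>0$ there is $C_\delta$ such that for all $n\ge1$, $N\ge2$ and $p\in[1,\infty]$*

$$\Delta_p(n,N)\le\frac{C_\delta}{n}\left(\frac{\ln N}{n^{2-\delta}}\right)^{1-1/p}.$$

*Proof.* We may assume that $n$ is large in terms of $\delta$. Put $k=\lfloor n/(192C_0\ln N)\rfloor$, taking $C_0\ge1$. If $k<64$, the claim follows from Theorem 1. Otherwise apply Lemma 1, which takes at most $n/3$ calls.

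Choose an integer $\ell\ge1$ with $2/(\ell+2)\le\delta$. Put $L=n^{1/(\ell+2)}$ and $m=kL^\ell/64$. Then $c\,n^{2-\delta}/\ln N\le m\le n^2$ with an absolute $c>0$. Start from Lemma 3 with $\gamma=4^{-\ell}/2$ and apply Lemma 4 $\ell$ times. By induction, the $j$-th level costs $O_\delta((L\ln n)^{j+1})$ calls. Thus $\mathsf S(m,1/2)$ costs $o(n/\ln n)$ calls. Let $u=\mathbf 1/N$.

Suppose first that $N<m$. Lemma 2 with $H=[N]$ and $b=u$ gives, in $o(n)$ calls, a vector $s\ge0$ with $Ms>0$. For $x=s/\|s\|_1$ we have $\|Mx\|_1=\alpha$. Since $A-I=\alpha A-M$, the residual is at most $2n^{-3}$, which suffices.

Now let $N\ge m$. Put $T=\lfloor n/3\rfloor$ and compute $f_0=Q^{T}u$ by $T$ successive products. Solving $\mathsf S(m,1/2)$ for the normalized vector $f_r$ and rescaling, we find $w_r\ge0$ with

$$f_r-Mw_r=g_r+f_{r+1},\qquad 0\le g_r\le\frac{2\|f_r\|_1}m,\qquad f_{r+1}\ge0,\quad\|f_{r+1}\|_1\le\frac{\|f_r\|_1}2.$$

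Stop after $\lceil\log_2m\rceil$ rounds, or earlier if $f_r=0$. These rounds take $o(n)$ calls. For $z=\sum w_r$, the vector $\nu=f_0-Mz$ satisfies $0\le\nu\le5/m$ and $\|\nu\|_1\le1$.

Put $y=\sum_{t<T}Q^tu+z$. Then $My=u-\nu$ and $\|y\|_1\ge T/2$. By (2), the point $x=y/\|y\|_1$ satisfies

$$\|Ax-x\|_p\le\alpha+\frac2T\big(\|u\|_p+\|\nu\|_p\big)\le n^{-3}+\frac{12}{Tm^{\beta}}.\qquad\square$$

## 5. Lower Bounds

In this section $m=n+1$ and $\omega=1/(4m)$. Both lower bounds hide the end of a path.

**Lemma 5.** *Let $A$ be column-stochastic and let $s_0,\dots,s_m$ be distinct states. Suppose that $A_{s_0j}\ge\omega$ for all $j$ and $A_{s_{t+1}s_t}\ge1-2\omega$ for $t<m$. If $x\in S_N$ and $x_{s_m}\le1/(16m)$, then $\|Ax-x\|_p\ge\frac1{32}m^{-2+1/p}$.*

*Proof.* Put $r=Ax-x$. Then $x_{s_0}\ge\omega-|r_{s_0}|$ and $x_{s_{t+1}}\ge(1-2\omega)x_{s_t}-|r_{s_{t+1}}|$. Since $(1-2\omega)^m\ge1/2$, we get $\sum_t|r_{s_t}|\ge\omega/2-x_{s_m}\ge1/(16m)$. Apply Hölder's inequality to these $m+1\le2m$ coordinates. □

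A single exact product with a generic vector reveals a whole permutation matrix. The next lemma prevents this by a slight mixing.

**Lemma 6.** *Let $a\in\mathbb R^P$, $|P|\ge6$, and let $h\ge1$ be an integer. There is a symmetric doubly stochastic matrix $W$, with diagonal entries at least $1-1/h$, such that $Wa$ is constant on a set of at least $|P|/(8h)$ indices.*

*Proof.* Sort the entries and choose a lower, a middle and an upper group, each of size $\lfloor|P|/3\rfloor\ge|P|/4$. Let $[l,u]$ be the smallest interval containing the middle group. If $l=u$, take $W=I$. Otherwise divide $[l,u]$ into $2h$ equal intervals. One of them contains at least $|P|/(8h)$ middle entries. By symmetry assume that its left endpoint $c$ is at least $(l+u)/2$.

Pair each such index $i$ with its own index $i'$ of the lower group. Let $W$ mix $i$ and $i'$ with weight $(a_i-c)/(a_i-a_{i'})\le1/h$ and fix the other indices. Then $(Wa)_i=c$. □

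**Theorem 3.** *If $N\ge(12n+12)^{4n+4}$, then $\Delta_p(n,N)\ge\frac1{32}(n+1)^{-2+1/p}$ for all $p\in[1,\infty]$.*

*Proof.* Put $h=8m^2$. We answer the $t$-th query $v_t$ with the matrix

$$A_t=(1-\omega)G_t\Pi_tF_t+\omega e_{s_0}\mathbf 1^*.$$

Here $F_t$ and $G_t$ are doubly stochastic. The matrix $\Pi_t$ permutes the states along one cycle $s_{-t-1}\to\dots\to s_0\to\dots\to s_t\to s_{-t-1}$ and fixes the others. We keep a set $P_t$ of fixed states such that

$$F_tv_r\ \text{ and }\ G_t^*v_r\ \text{ are constant on } P_t\cup\{s_t,s_{-t-1}\}\ \text{ for all } r\le t.\tag{8}$$

Initially $F_0=G_0=I$, and $P_0$ consists of all states except $s_{-1}$ and $s_0$.

Given $v_{t+1}$, apply Lemma 6 to $F_tv_{t+1}$ on $P_t$. This gives a matrix $W$ and a set $P'$. Apply it again to $G_t^*v_{t+1}$ on $P'$, obtaining $W'$ and $P''$. Extend both matrices by the identity and put $F_{t+1}=WF_t$, $G_{t+1}=G_tW'$. Choose distinct $s_{t+1},s_{-t-2}\in P''$, insert them into the cycle, and let $P_{t+1}$ be the rest of $P''$.

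Let $a=F_tv_r$ with $r\le t$. By (8), $Wa=a$, $\Pi_{t+1}a=\Pi_ta$ and $W'\Pi_ta=\Pi_ta$. Hence $A_{t+1}v_r=A_tv_r$. In the same way $A_{t+1}^*v_r=A_t^*v_r$. Thus the earlier answers and (8) are preserved.

As long as $|P_t|\ge(16h)^2-2$, we have

$$|P_{t+1}|\ge|P_t|/(8h)^2-2\ge|P_t|/(16h)^2.$$

Since $N\ge(16h)^{2m}$, all $n$ steps can be made and $|P_n|\ge(16h)^2-2\ge16m$.

Given the output $x$, choose $s_m\in P_n$ with $x_{s_m}\le1/(16m)$ and insert it into the cycle after $s_n$. By (8), no answer changes. The diagonal entries of $F_n$ and $G_n$ are at least $1-n/h$. So the final matrix satisfies $A_{s_{t+1}s_t}\ge(1-\omega)(1-2n/h)\ge1-2\omega$, and Lemma 5 applies. □

Against a randomized method the mixing must be chosen in advance. In the next lemma it is essential that $\rho$ does not depend on $N_2$.

**Lemma 7.** *For every $n\ge1$ and $\eta\in(0,1)$ there is $\rho\in(0,1)$ with the following property. For every $N_2$ and all sufficiently large $N_1$ there is a random pair consisting of a map $\pi:[N_1]\to[N_2]$ and a nonnegative $N_2\times N_1$ matrix $B$ such that:*

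1. *the column sums of $B$ are at most 1, and $B_{\pi(j)j}\ge1-\omega$ for all $j$;*
2. *if a randomized procedure makes at most $n$ products with $B$ or $B^*$ and then names sets $L_j\subseteq[N_2]$ with $|L_j|\le\rho N_2$, then $\mathbb E|\{j:\pi(j)\in L_j\}|\le\eta N_1$.*

*Proof.* Put $d=\lceil8n/\eta\rceil$ and

$$Be_j=(1-\omega)e_{\pi(j)}+\sum_{r=1}^d\xi_{jr}e_{\sigma_r(j)}+\sum_{i=1}^{N_2}\zeta_{ji}e_i.$$

All variables are independent. The indices $\pi(j)$ and $\sigma_r(j)$ are uniform on $[N_2]$, while $\xi_{jr}\sim\mathcal N(\frac\omega{4d},s^2)$ and $\zeta_{ji}\sim\mathcal N(\frac\omega{4N_2},\kappa^2)$.

Let $\mathcal E$ be the event that every Gaussian weight lies between zero and twice its mean. Choose $s=s(n,d)>0$ and $\kappa=\kappa(n,N_2)\in(0,1)$ so small that this holds in a given column with probability at least $1/2$. Then $\Pr(\mathcal E)\ge2^{-N_1}$. The required law is the law conditioned on $\mathcal E$, and it satisfies assertion 1. The conditioning does not affect $\pi$ and $\sigma$.

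Fix the random seed of the procedure and extend its rules to arbitrary answers. We may assume that its queries to $B$ are orthonormal, and so are its queries to $B^*$. Let $Y$ be the matrix whose columns are the latter queries. Call $j$ *masked* if

$$Y^*e_{\pi(j)}=\sum_{r=1}^dc_rY^*e_{\sigma_r(j)}\quad\text{for some } c\in[-1,1]^d.$$

Among any $d+1$ vectors in $\mathbb R^n$, all but at most $n$ are such combinations of the others, as one sees by choosing a basis of maximal volume. By symmetry, for every $Y$ at most a fraction $n/(d+1)$ of the tuples in $[N_2]^{d+1}$ give an unmasked column. With probability $1-o(1)$ as $N_1\to\infty$, every tuple occurs at most twice its expected number of times. In that case at most $\eta N_1/4$ columns are unmasked, whatever $Y$ is.

For a fixed $J\subseteq[N_1]$ with $|J|\ge\eta N_1/4$, let $\mathcal G_J$ be the event that every $j\in J$ is masked and satisfies $\pi(j)\in L_j$. It suffices to prove, for the unconditioned law, that

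$$\Pr(\mathcal G_J\cap\mathcal E)\le(2\sqrt{N_1}/\kappa)^{nN_2}\,5^{-N_1}.\tag{9}$$

Indeed, conditioning and a union bound over $J$ cost a factor $4^{N_1}$. So with probability $1-o(1)$, uniformly over procedures, at most $\eta N_1/2$ sets $L_j$ contain $\pi(j)$.

*Procedures that use only $B^*$.* For $\lambda=0,1,2$ multiply the coefficient of $e_{\pi(j)}$ by $\lambda$ in all columns $j\in J$. Let $\Pr_\lambda$ be the resulting law of $\pi$, $\sigma$ and the answers, and let $p_\lambda$ be its density.

A list of answers determines $Y$. By the chain rule, its density given $\pi$ and $\sigma$ is the product of the Gaussian densities of the vectors $Y^*Be_j$, computed with this $Y$ fixed. Their covariances are

$$\Sigma_j=\kappa^2I+s^2\sum_rY^*e_{\sigma_r(j)}e_{\sigma_r(j)}^*Y.$$

Put $a_j=(1-\omega)Y^*e_{\pi(j)}$. A masked column satisfies $a_j^*\Sigma_j^{-1}a_j\le d/s^2$. So on $\mathcal G_J$

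$$\frac{p_1^2}{p_0p_2}=\exp\Big(\sum_{j\in J}a_j^*\Sigma_j^{-1}a_j\Big)\le e^{dN_1/s^2}.$$

Under $\Pr_0$ the sets $L_j$ are independent of $\pi|_J$, so $\Pr_0(\mathcal G_J)\le\rho^{|J|}$. The Cauchy–Schwarz inequality gives

$$\Pr{}_1(\mathcal G_J)\le\big(e^{d/(2s^2)}\rho^{\eta/8}\big)^{N_1}=5^{-N_1},$$

where the last equality defines $\rho$.

*General procedures.* Write $B=X+\kappa\Gamma$, where $X$ is determined by $(\pi,\sigma,\xi)$ and $\Gamma$ is a standard Gaussian matrix. At a given moment let $\mathcal V$ and $\mathcal Y$ be the spans of the earlier queries to $B$ and to $B^*$. The new part of an answer $Bv$ is its projection onto $\mathcal Y^\perp$. The new part of $B^*y$ is its projection onto $\mathcal V^\perp$. The remaining parts are determined by earlier answers. Given $(\pi,\sigma,\xi)$ and the past, each new part is an isotropic Gaussian vector of variance $\kappa^2$, centered at the corresponding projection of $Xv$ or $X^*y$.

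Simulate the procedure using only $B^*$. Draw the new part of $Bv$ uniformly from the ball of radius $\sqrt{N_1}$ in $\mathcal Y^\perp$. Obtain the new part of $B^*y$ by projecting the true answer. This part has the same conditional law as before.

On $\mathcal E$ we have $\|Bv\|_2\le\|v\|_1\le\sqrt{N_1}$. On this ball, the true conditional density of the new part of $Bv$ is at most $(2\sqrt{N_1}/\kappa)^{N_2}$ times the simulated one. The event $\mathcal G_J$ is determined by $\pi$, $\sigma$ and the new parts. Applying the previous case to the simulation, we obtain (9). □

**Theorem 4.** *For every $n\ge1$ there is $N_0$ such that for $N\ge N_0$ the following holds. For every randomized method with $n$ calls there is a column-stochastic $A$ on which, with probability at least $4/5$,*

$$\|Ax-x\|_p\ge\tfrac1{32}(n+1)^{-2+1/p}\quad\text{for all } p\in[1,\infty].$$

*Proof.* Put $\rho_0=1$. For $t=1,\dots,n$ let $\rho_t$ be given by Lemma 7 with $\eta_t=\rho_{t-1}/(10n)$. Divide the states into layers $V_0=\{s_0\},V_1,\dots,V_m$. Take $|V_m|\ge160m/\rho_n$. Then choose $|V_n|,\dots,|V_1|$ successively, so large that Lemma 7 provides a pair $(\pi_t,B_t)$ from $V_t$ to $V_{t+1}$. Since $|V_1|$ may be any large number, this covers all large $N$.

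Let $\pi_0(s_0)$ be uniform on $V_1$ and $B_0=e_{\pi_0(s_0)}$. Take all pairs independent and put $s_{t+1}=\pi_t(s_t)$.

The block of $A$ from $V_t$ to $V_{t+1}$ is $(1-\omega)B_t$, and the remaining mass of each column goes to $s_0$. This matrix satisfies the conditions of Lemma 5. Since $A^*\mathbf 1=\mathbf 1$, each call can be simulated by one product with each $B_t$ or $B_t^*$.

By averaging, it suffices to consider a deterministic method. At call $t$ give it all the block products, and then also $s_t$. Let $\mathcal T_t$ be the information given so far. Conditionally on $\mathcal T_t$ the pairs remain independent, because each item is a function of one pair and of the past.

Let $q_t$ be the conditional law of $s_{t+1}$ given $\mathcal T_t$, and put

$$\varepsilon_t=\Pr\Big(q_t(s_{t+1})>\frac1{\rho_t|V_{t+1}|}\Big).$$

Clearly $\varepsilon_0=0$. For $t\ge1$ and $j\in V_t$, consider the law of $\pi_t(j)$ given $\mathcal T_{t-1}$ and the $t$-th answer of the block $B_t$. Let $L_j$ be the set of its atoms of mass greater than $1/(\rho_t|V_{t+1}|)$, and put $J=\{j:\pi_t(j)\in L_j\}$. By conditional independence, this law is also the law of $\pi_t(j)$ given $\mathcal T_t$. Hence $\varepsilon_t=\Pr(s_t\in J)$.

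The sets $L_j$ have size at most $\rho_t|V_{t+1}|$. They are computed from at most $n$ products with $B_t$ or $B_t^*$, with the other pairs serving as a random seed. Lemma 7 gives $\mathbb E|J|\le\eta_t|V_t|$. Given $\mathcal T_{t-1}$, the state $s_t$ and the set $J$ depend on different pairs, so they are independent. Therefore

$$\varepsilon_t=\mathbb E\,q_{t-1}(J)\le\varepsilon_{t-1}+\frac{\mathbb E|J|}{\rho_{t-1}|V_t|}\le\varepsilon_{t-1}+\frac1{10n}.$$

Thus $\varepsilon_n\le1/10$. The output $x$ is determined by $\mathcal T_n$, and at most $16m$ of its coordinates exceed $1/(16m)$. Consequently

$$\Pr\Big(x_{s_m}>\frac1{16m}\Big)\le\varepsilon_n+\frac{16m}{\rho_n|V_m|}\le\frac15.$$

Lemma 5 completes the proof. □

## 6. Conclusion

By Theorems 1 and 4, solving (1) to accuracy $\varepsilon$ uniformly in the dimension takes $\Theta(\varepsilon^{-1/2})$ matrix-vector products. In the $\ell_p$-norm the number is $\Theta(\varepsilon^{-1/(2-1/p)})$. Neither randomization nor the transpose changes these orders.

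For $p>1$, Theorems 2 and 3 also locate the dimension at which this rate becomes optimal for deterministic methods. It is optimal when $\ln N\ge Cn\ln n$ with a sufficiently large constant $C$. It improves by a power of $n$ when $\ln N\le n^{1-\delta}$ for a fixed $\delta>0$.

We have not shown that the exponent 3 in Theorem 2 is optimal when $N$ is polynomial in $n$. The dimension $N_0$ in Theorem 4 is extremely large, and we have not tried to reduce it. The arithmetic cost and numerical stability of the method in Theorem 2 also remain to be studied.
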